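# Horizon-Free Rare-Event Simulation with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Splitting methods estimate a tiny probability $p$ cheaply when they are given a good importance function. The ideal importance function, however, is the probability being sought. We break this circle with an algorithm, LWS, that learns the function from a black-box simulator. Its only modelling assumption is that the function belongs to a known, possibly non-linear, class of bounded relative Eluder dimension.

Suppose that the conditional probability of the event stays above $e^{-L}$ until termination and grows by a factor of at most $\kappa$ per step. Then LWS attains relative error $\epsilon$ at the cost of $O(\kappa L/(\epsilon^2\log\kappa))$ trajectories, plus a learning cost that is independent of $\epsilon$. The bound is *horizon-free*: the trajectory length enters only through logarithms. Its leading term is *optimal up to a constant*, even among algorithms that are told the importance function almost exactly. The proof combines (i) variance-weighted non-linear regression, adapted from horizon-free reinforcement learning, and (ii) a pathwise total-variance inequality for splitting with approximate, adaptively chosen importance values.

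## 1 Introduction

Many questions in reliability, chemistry and climate science ask for the probability $p$ that a Markov process ends in a rare set. Plain Monte Carlo needs about $1/(p\epsilon^2)$ trajectories to reach relative error $\epsilon$. Splitting (Kahn and Harris, 1951) copies promising trajectories and discards the others, and can replace $1/p$ by a power of $\log(1/p)$. It judges promise by an *importance function*, and a poor choice can make the cost exponential again (Glasserman et al., 1998).

The ideal choice is the value function, or committor: the probability of the event from the current state. Practitioners therefore alternate between simulating the event and fitting this function (Lucente et al., 2022; Kang et al., 2024). Each step needs the other to have succeeded, and the fit must have small *relative* error over exponentially many scales. To our knowledge, guarantees for learning such a function are confined to tabular and linear or log-linear models, and none is known to give the optimal cost. This leaves the following problem.

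> *Can the importance function be learned from the simulator, in a general function class, at essentially the cost of knowing it in advance?*

We show that it can. Our starting point is the work of Huang, Zhong, Wang and Yang (2024) on reinforcement learning (RL). They weight a non-linear regression by estimated inverse variances, charge exploration to a weighted Eluder dimension, and bound the total variance of an episode independently of its length. Their guarantees are additive, and become trivial when the value is below the reciprocal of the number of episodes. We develop a multiplicative form of their method. Our contributions are:

- We give an algorithm, Learned Weight-window Splitting (LWS), that uses $\tilde O(\kappa HL(\epsilon^{-2}+d^2))$ simulated transitions. Here $H$ is the horizon and $d$ bounds the relative Eluder dimension. It needs no transition densities and no Bellman completeness, and it also samples trajectories conditioned on the event.
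- We prove that importance values correct to a factor of two give relative variance $O(\kappa L/\log\kappa)$ and exponential tails, for every horizon. This holds even when the values are chosen adaptively during the run.
- We prove that the leading term is optimal up to a universal constant, and that the learning cost must grow almost linearly in $d$. We do not determine its exact power of $d$.

**Road Map.** Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 presents the algorithm and its guarantee, Section 5 gives lower bounds, and Section 6 concludes. The appendices contain the proofs.

**Notations.** Logarithms are natural. The letter $C$ denotes universal constants that may vary between occurrences. The notation $\tilde O$ hides logarithms of $H,d,\kappa,L,1/\delta$ and norm bounds, but never a factor of $L$ itself.

## 2 Related Work

**Splitting with a Given Importance Function.** In the idealized setting, splitting has relative variance of order $\log(1/p)$ (Guyader et al., 2011). Dean and Dupuis (2009) derive efficient schemes from subsolutions of a Hamilton–Jacobi equation, which requires knowledge of the dynamics. Sinclair and Jerrum (1989) and Rohatgi et al. (2025) sample using approximate value functions, with a number of steps superlinear in $H$. All these works take the function as input. The weight-window rule that we use comes from particle transport (Booth and Hendricks, 1984).

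**Learning the Importance Function.** Kollman et al. (1999) prove exponential convergence of adaptive importance sampling for finite chains with known transition probabilities and a linear model. Heng et al. (2020) analyze iterated regression for sequential Monte Carlo. Cheng and Weare (2024) bound the relative asymptotic variance of tabular temporal-difference learning.

The closest finite-sample result we know is that of Foster, Mhammedi and Rohatgi (2025). They learn exponentially tilted policies with resets under a linear softmax model. Their cost is polynomial in the dimension, the horizon, $1/\epsilon$ and a one-step coverage coefficient analogous to $\kappa$. They assume linearity only for differences of values, so their model is not contained in ours. We treat general classes, with a cost nearly linear in $H$ and an optimal, dimension-free leading term.

**RL with General Function Approximation.** Huang et al. (2024) build on variance-weighted regression (Zhou and Gu, 2022), recursive variance bounds (Zhang et al., 2021), and a weighted form (Agarwal et al., 2023) of the Eluder dimension (Russo and Van Roy, 2013). We borrow two further devices from RL. Moving the learning effort to a deeper uncertain state follows Du et al. (2019). Comparing an interrupted rollout with a fictitious completed one follows Yin et al. (2022).

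## 3 Preliminaries

**Rare Events in Markov Chains.** Every state has an observable depth in $\{0,\dots,H\}$, and each transition increases the depth by one. Some states are terminal, including all those of depth $H$. A terminal state $s$ reveals a payoff $g(s)\in[0,1]$, for instance the indicator of the rare event. Let $V(s)$ be the expected terminal payoff from $s$. The goal is to estimate $p=V(s_0)$ for a given non-terminal state $s_0$.

The kernel $P$ is unknown. One *simulator call* returns a fresh sample from $P(\cdot\mid s)$ at a previously observed state $s$.

**Assumption 1 (Range and growth).** There are known $\kappa\ge2$ and $L\ge\log\kappa$ such that every non-terminal $s$ satisfies $V(s)\ge e^{-L}$, and $V(s')\le\kappa V(s)$ almost surely for $s'\sim P(\cdot\mid s)$.

The growth condition says that the event is not brought about by a single very unlikely transition. It holds, for example, when all non-zero transition probabilities are at least $1/\kappa$. Theorem 2 shows that its cost is unavoidable. We write
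$$\mathcal Q:=\frac{\kappa L}{\log\kappa}\ \ge\ \kappa,\qquad R:=8000\,\mathcal Q .$$

**Assumption 2 (Realizability).** On non-terminal states, $V$ belongs to a known class $\mathcal F$ of functions with values in $[e^{-L},1]$.

We extend every $f\in\mathcal F$ by $g$ on terminal states. We assume that the minimizers below exist and that all selections are measurable.

**Relative Eluder Dimension.** Two quantities measure the size of $\mathcal F$.

**Definition 1.** The *relative Eluder dimension* $\dim(\mathcal F)$ is the largest $\tau$ for which there are $f_0,\dots,f_\tau\in\mathcal F$ and non-terminal states $s_1,\dots,s_\tau$ with
$$\Big|\frac{f_t(s_t)}{f_0(s_t)}-1\Big|>\frac13,\qquad \sum_{i<t}\Big(\frac{f_t(s_i)}{f_0(s_i)}-1\Big)^2\le\frac19\qquad(1\le t\le\tau).$$
The covering number $\mathcal N_{\mathcal F}(\eta)$, possibly infinite, is the least size of a set that contains, for every $f\in\mathcal F$, some $f'$ with $|f'-f|\le\eta f$ pointwise.

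This is a counting version of the weighted dimension in Huang et al. (2024), with standard deviations $\sigma_t=f_0(s_t)$.

**Proposition 1.** Let $\phi(s)\in\mathbb R^k$ be known features with $\|\phi(s)\|\le1$, and let $\|\theta\|\le B$.

1. If $\mathcal F$ is finite, then $\dim(\mathcal F)\le|\mathcal F|-1$.
2. If every $f$ has the form $\exp\langle\theta,\phi\rangle$, then $\dim(\mathcal F)=O(k\log(2+B))$.
3. If every $f$ has the form $\langle\theta,\phi\rangle$, then $\dim(\mathcal F)=O(kL+k\log(2+B))$.
4. If every $\log f$ is $\Lambda$-Lipschitz, and the non-terminal states are covered by $N$ sets of diameter at most $1/(40\Lambda)$, then $\dim(\mathcal F)\le3N$.

*Proof.* Given in Appendix A. ∎

**Remark 1.** Suppose that $V$ has no uniform lower bound, but that $p\ge p_{\min}$ is known. Replace $g$ by $(g+p_{\min})/2$ and $\mathcal F$ by $(\mathcal F+p_{\min})/2$. Assumption 1 then holds with $L=\log(2/p_{\min})$ and growth constant $\min\{\kappa,e^L\}$. Relative error $\epsilon/2$ in the new problem gives relative error $\epsilon$ for $p$. The relevant dimension is that of the shifted class. The shift preserves cases 1, 3 (with one more feature) and 4, but not case 2.

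## 4 Main Results

LWS keeps a data set $D=\{(s_i,\sigma_i,y_i)\}$, initially empty. With $\|f\|_D^2:=\sum_i f(s_i)^2/\sigma_i^2$, it defines
$$\hat f\in\arg\min_{f\in\mathcal F}\sum_i\frac{(f(s_i)-y_i)^2}{\sigma_i^2},\qquad \mathcal C=\{f\in\mathcal F:\|f-\hat f\|_D\le1/24\}.\tag{1}$$
A state $s$ is *certified* if it is terminal or if $\sup_{f\in\mathcal C}f(s)\le2\inf_{f\in\mathcal C}f(s)$.

**Algorithm 1: LWS** (parameters $n,n_\epsilon$)

1. Define GUESS$(x)$ as follows: while $x$ is uncertified, call REFINE$(x)$; then return $\hat f(x)$.
2. Output $\hat p=\text{SPLIT}(s_0,\text{GUESS}(s_0),n_\epsilon)$, answering all its requests with GUESS.

**Algorithm 2: SPLIT$(s,\sigma,n)$**

1. Place $n$ particles of weight $1/\sigma$ at $s$.
2. While some particle is non-terminal:
   - *Move.* Advance each non-terminal particle by one simulator call.
   - *Window.* For each non-terminal particle $(x,w)$ produced by the move, request a guess $\hat V(x)$ and set $a=w\hat V(x)$. If $a\notin[1/8,8]$, *resample*: replace the particle by $\lfloor a+U\rfloor$ particles at $x$ of weight $1/\hat V(x)$, where $U$ is a fresh uniform variable on $[0,1)$.
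3. Return $y=(\sigma/n)\sum_{(x,w)}w\,g(x)$.

**Algorithm 3: REFINE$(s)$**

1. Draw $n$ successors of $s$. If one is uncertified, replace $s$ by it and repeat this step.
2. Let $\sigma$ be the average of $\hat f$ over these successors.
3. Run SPLIT$(s,\sigma,n)$ on fresh samples, answering its requests with $\hat f$. If a guess is requested at an uncertified state $x$, abandon the run, replace $s$ by $x$, and return to Step 1.
4. Otherwise let $y$ be the output. Add $(s,\sigma,y)$ to $D$ and recompute (1).

### 4.1 Algorithm Description

**Weighted Regression.** A label produced at $s$ has standard deviation at most a known multiple of $V(s)$. Step 2 of REFINE estimates this scale by a one-step backup, and (1) divides by it. A state of value $e^{-L}$ therefore counts as much as a state of value $1$. The fit determines where particles are spent, while the labels are computed from true payoffs. This is why realizability suffices.

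**Exploration via Certified States.** When a run meets an uncertified state, REFINE moves to that state. The depth increases each time, so some run eventually completes. It labels an uncertified state, and the Eluder dimension limits how often this can happen.

**Weight Windows.** Resampling at every step with inexact guesses can add variance at every step. The window is wider than the error in the guesses, so a particle is resampled only after its true value has changed by a constant factor. The resulting variance is controlled by $L$ rather than by $H$.

### 4.2 Computational Complexity

On the success event of Theorem 1, LWS solves at most $d$ weighted least-squares problems. For each simulated state, and after each refit, it also computes the extreme values of $f(s)$ over $\mathcal C$. For convex $\mathcal F$ these are all convex programs. We treat them as exact oracle calls and make no claim about running time for arbitrary classes.

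### 4.3 Sample Complexity Bound

**Theorem 1.** There is a universal constant $C_0$ such that the following holds under Assumptions 1 and 2. Let $d\ge\max\{1,\dim(\mathcal F)\}$ be an integer and let $\epsilon,\delta\in(0,1/2)$. Set
$$\Gamma=\min\Big\{d,\ \log\mathcal N_{\mathcal F}\big(\tfrac1{C_0d}\big)+\sqrt d\Big\},\qquad \iota=C_0\log\frac{2\mathcal QdH}{\delta},$$
$$n=\lceil C_0\mathcal Q\,\Gamma\iota^2\rceil,\qquad n_\epsilon=\lceil16R\epsilon^{-2}\log(4/\delta)\rceil .$$
With probability at least $1-\delta$, LWS returns $\hat p$ with $|\hat p-p|\le\epsilon p$, after at most
$$129H(n_\epsilon+dn)=O\Big(H\mathcal Q\Big(\frac{\log(1/\delta)}{\epsilon^2}+d\,\Gamma\iota^2\Big)\Big)\tag{2}$$
simulator calls.

*Proof.* Section 4.4 outlines the argument, and Appendix C completes it. ∎

From now on LWS is halted if it would exceed (2), so that (2) is a deterministic budget.

**The Quantity $\mathcal Q$.** One full trajectory costs up to $H$ calls. In these units, $\mathcal Q$ replaces the factor $1/p$ of plain Monte Carlo, and $H$ appears only inside $\iota$. The function class does not appear in the leading term.

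**Corollary 1.** The cost is $\tilde O(H\mathcal Q(\epsilon^{-2}+k^2))$ for log-linear classes and $\tilde O(H\mathcal Q(\epsilon^{-2}+k^2L^2))$ for linear classes.

*Proof.* Combine $\Gamma\le d$ with Proposition 1. ∎

Let $P^g$ be the law of the trajectory reweighted by $g/p$. For an indicator payoff, this is the law conditioned on the event.

**Corollary 2.** Choose a final particle of LWS with probability proportional to $wg(x)$ and return its ancestral path, reporting failure if this is impossible. The output is within total variation distance $\epsilon+2\delta$ of $P^g$.

*Proof.* Given in Appendix C.3. ∎

### 4.4 Proof Sketch

**Total Variance of Splitting.** Give a particle $(x,w)$ the *mass* $m=wV(x)$. Let $M_t$ be the total mass, including terminal particles, after $t$ single-particle moves and resamplings. Let $M_\infty$ be its final value. SPLIT returns $y=V(s)M_\infty/M_0$. Call a guess *admissible* if $\hat V(x)/V(x)\in[1/2,2]$.

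**Lemma 1.** Suppose that $\sigma/V(s)\in[1/4,4]$ and that all guesses are admissible. The guesses may depend on the past and on outside randomness. Then $(M_t)$ is a martingale, and for $|\lambda|\le1/R$ and $\zeta\in(0,1]$,
$$\mathbb E\,e^{\lambda(M_\infty-M_0)}\le e^{\lambda^2RM_0},\qquad \Pr\Big(\sup_t\Big|\frac{M_t}{M_0}-1\Big|>\zeta\Big)\le2e^{-n\zeta^2/(16R)}.$$

As in the higher-order expansion of Huang et al. (2024), we bound the accumulated variance by a telescoping potential plus a second martingale. Here the potential is entropic, and the expansion closes after one level.

**Bias of Accepted Labels.** Labels are kept only for runs that avoid uncertified states, and this conditioning biases them. Fix a data set with $V\in\mathcal C$ and a scale $\sigma\in[V(s)/4,4V(s)]$. Define the *completed run* by continuing Step 3 of REFINE with the guess $V(x)$ at every uncertified $x$. Let $\xi=M_\infty/M_0-1$ for this run, and let $\mathcal A$ be the event that the actual run is accepted.

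**Lemma 2.** Suppose that $\iota\ge\max\{1,\log n\}$, that $\zeta^2:=64R\iota/n\le1$, and that $\Pr(\mathcal A)\ge e^{-\iota}$. Then
$$\big|\mathbb E[\xi\mathbf 1\{|\xi|\le\zeta\}\mid\mathcal A]\big|\le\iota\zeta^2.$$

The bias is therefore of second order in the noise level $\zeta$.

**Concentration of the Weighted Fit.** The last ingredient adapts the weighted least-squares argument of Huang et al. (2024) to multiplicative noise with a small bias.

**Lemma 3.** For $i\le d$, let $(s_i,\sigma_i)$ be $\mathcal G_{i-1}$-measurable, with $\sigma_i/V(s_i)\in[1/4,4]$. Let $y_i=V(s_i)(1+\xi_i)$, where $\xi_i$ is $\mathcal G_i$-measurable, $|\xi_i|\le\zeta\le1$ and $|\mathbb E[\xi_i\mid\mathcal G_{i-1}]|\le b$. Fix $\eta\in(0,1]$. With probability at least $1-e^{-\iota}$, the fit on every prefix $D$ of these data satisfies
$$\|\hat f-V\|_D^2\le C\min\big\{d\zeta^2,\ \zeta^2(\log\mathcal N_{\mathcal F}(\eta)+\iota)+db^2+d\eta\big\}.$$

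Together the lemmas keep $V$ inside $\mathcal C$. Hence REFINE is called at most $d$ times, and each call costs $O(nH)$.

## 5 Lower Bounds

**Theorem 2.** Let $\kappa\ge2$, $\epsilon\le1/96$ and $\delta\le1/8$, and suppose that $J:=\lfloor L/\log\kappa\rfloor$ satisfies $1\le J\le H/2$. Consider an algorithm that makes at most $T$ calls and, on every chain satisfying Assumptions 1 and 2 for a class $\mathcal F$, attains relative error $\epsilon$ with probability at least $1-\delta$.

1. For some class of two functions, which agree within a factor $e^{12\epsilon}$ everywhere, $T=\Omega(H\mathcal Q\,\epsilon^{-2}\log(1/\delta))$.
2. If $d$ is a power of two with $32\log(4d)\le J$, then for some class with $\dim(\mathcal F)\le d$, $T=\Omega(H\mathcal Q\,d/\log^2(4d))$.

*Proof.* Given in Appendix D. ∎

Part 1 matches the first term of (2) in all of $H,\kappa,L,\epsilon$ and $\delta$. In the worst case, near-exact knowledge of the importance function therefore saves only a constant factor in that term.

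## 6 Conclusion

The importance function for splitting can be learned during the simulation, under realizability and a one-step growth bound. The resulting cost is horizon-free and has an optimal leading term. Our upper bound on the learning cost scales as $d\,\Gamma\le d^2$, while our lower bound is nearly linear in $d$. Closing this gap remains open. We have not treated misspecified classes or controlled chains.

## A Proof of Proposition 1

Take a sequence as in Definition 1 and write $r_t=f_t/f_0$.

**Finite Classes.** For $t'>t$ we have $|r_{t'}(s_t)-1|\le1/3<|r_t(s_t)-1|$, and $r_t\not\equiv1$. Hence $f_0,\dots,f_\tau$ are distinct.

**Linear and Log-Linear Classes.** Let $\Delta_t=\theta_t-\theta_0$. In the linear case, put $x_i=\phi(s_i)/f_0(s_i)$ and $X=e^L$. In the log-linear case, put $x_i=\phi(s_i)$ and $X=1$. For the latter, note that $|r-1|>1/3$ implies $|\log r|>1/4$, while $|r-1|\le1/3$ implies $|\log r|\le\frac32|r-1|$. In both cases,
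$$\|x_i\|\le X,\qquad|\langle\Delta_t,x_t\rangle|>\tfrac14,\qquad\sum_{i<t}\langle\Delta_t,x_i\rangle^2\le\tfrac14 .$$

Let $\Sigma_t=I/(16B^2)+\sum_{i<t}x_ix_i^\top$. Then $\Delta_t^\top\Sigma_t\Delta_t\le1/2$, so Cauchy–Schwarz gives $x_t^\top\Sigma_t^{-1}x_t>1/8$. Each step therefore multiplies the determinant by more than $9/8$. Bounding the determinant by the trace yields
$$(9/8)^\tau\le(1+16B^2X^2\tau/k)^k,$$
so $\tau=O(k\log(2+BX))$.

**Lipschitz Classes.** The function $\log r_t$ is $2\Lambda$-Lipschitz. On a covering set that contains $s_t$, we thus have $|\log r_t|>\log(4/3)-1/20$, and hence $|r_t-1|>1/5$. Since $3/25>1/9$, that set contains at most two earlier points. ∎

## B Proofs of Lemmas 1–3

### B.1 Proof of Lemma 1

Initial masses lie in $[1/4,4]$, and after a window step every non-terminal particle has mass in $[1/16,16]$. So every particle that is moved has mass in $[1/16,16]$. A particle produces at most $32\kappa+1$ copies per depth, so the number of operations is bounded.

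Set $A=128\kappa/\log\kappa$. Define the potential of a particle by
$$\psi(x,w)=(m-1)^2+A\,m\log\frac1{V(x)}\ \ge0,$$
where the last term is zero if $V(x)=0$. Let $\Psi_t$ be the sum over all particles. We claim that every operation satisfies
$$\mathbb E[\Delta M\mid\text{past}]=0,\qquad|\Delta M|\le16\kappa,\qquad\Delta\Psi\le\gamma\,\Delta M-\tfrac1{10}(\Delta M)^2,\tag{3}$$
for some $\gamma$ that is determined before the operation and has $|\gamma|\le200\mathcal Q$. Write $\ell=\log(1/V(x))\in[0,L]$ for the particle concerned.

**Moves.** Let $X=V(x')/V(x)$. Then $X\in[0,\kappa]$, $\mathbb EX=1$ and $\Delta M=m(X-1)$. With $\chi(z)=z\log z-z+1$, expanding the potential gives
$$\Delta\Psi=\big[2(m-1)+A(\ell-1)\big]\Delta M+(\Delta M)^2-Am\,\chi(X).$$
For $z\in[0,\kappa]$ with $z\ne1$, Taylor's formula gives
$$\frac{\chi(z)}{(z-1)^2}=\int_0^1\frac{(1-t)\,dt}{1+t(z-1)}\ge\frac12\int_0^{1/2}\frac{dt}{1+t\kappa}=\frac{\log(1+\kappa/2)}{2\kappa}\ge\frac{\log\kappa}{4\kappa}.$$
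Since $m\le16$, it follows that $Am\chi(X)\ge32m(X-1)^2\ge2(\Delta M)^2$. The bracket has absolute value at most $30+A\max\{L,1\}\le30+185\mathcal Q\le200\mathcal Q$. This proves (3) for moves.

**Resamplings.** By admissibility, the old mass satisfies $m<1/4$ or $m>4$. Each of the $K=\lfloor a+U\rfloor$ copies has mass $m'=m/a\in[1/2,2]$ and a common potential $\psi'$. Hence $\Delta M=(K-a)m'$ has mean zero and $|\Delta M|\le2$. Substituting $K=(m+\Delta M)/m'$ gives
$$\Delta\Psi=\frac{\psi'}{m'}\Delta M+m\frac{(m'-1)^2}{m'}-(m-1)^2 .$$
The last two terms sum to at most $m/2-(m-1)^2\le-7/16\le-(\Delta M)^2/10$. Also $0\le\psi'/m'\le1/2+128\mathcal Q$. This proves (3) for resamplings.

**Exponential Moments.** Fix $|\lambda|\le1/R$ and put $z=(\lambda+40\lambda^2\gamma)\Delta M$. Since $|40\lambda\gamma|\le1$, we have $|z|\le2|\lambda\Delta M|\le1/2$. By (3),
$$\lambda\Delta M+40\lambda^2\Delta\Psi\le z-4\lambda^2(\Delta M)^2\le z-z^2\le\log(1+z).$$
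As $z$ has conditional mean zero, $\exp(\lambda M_t+40\lambda^2\Psi_t)$ is a supermartingale.

Moreover, $\Psi_t\ge0$ and $40\Psi_0\le40(9/4+128\mathcal Q)M_0\le RM_0$. This gives the first bound. Ville's inequality with $\lambda=\pm\zeta/(2R)$ bounds each tail by $\exp(-\zeta^2M_0/(4R))$. Since $M_0\ge n/4$, the second bound follows. ∎

### B.2 Proof of Lemma 2

Both $V$ and $\hat f$ lie in $\mathcal C$, so the completed run uses a fixed admissible guess function. The families descending from its $n$ initial particles are therefore independent and identically distributed.

Let $Z$ be the final mass of one family divided by its initial mass, minus one. Then $\xi$ is an average of $n$ copies of $Z$. The initial mass lies in $[1/4,4]$, so Lemma 1 for a single particle gives
$$\mathbb EZ=0,\qquad\mathbb EZ^2\le8R,\qquad\mathbb E\,e^{|Z|/(4R)}\le3 .$$
The second bound follows by letting $\lambda\to0$, and the third by taking $\lambda=\pm1/R$.

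Let $\mathcal B$ be the event that the family requests a guess at an uncertified state, and let $q=\Pr(\mathcal B)$. The run is accepted exactly when $\mathcal B$ fails for every family. Thus $(1-q)^n\ge e^{-\iota}$, which gives $q\le\iota/n\le1/2$. By independence,
$$\mathbb E[\xi\mid\mathcal A]=\mathbb E[Z\mid\mathcal B^c]=-\frac{\mathbb E[Z\mathbf 1_{\mathcal B}]}{1-q}.$$
Using $u_+\le4Re^{u/(4R)}$ and $e^{-\iota}\le1/n$, we obtain
$$\mathbb E[|Z|\mathbf 1_{\mathcal B}]\le4R\iota q+\mathbb E(|Z|-4R\iota)_+\le\frac{4R\iota^2+12R}{n}.$$
Hence $|\mathbb E[\xi\mid\mathcal A]|\le32R\iota^2/n=\iota\zeta^2/2$.

It remains to account for the truncation. We have $\mathbb E\xi^2\le8R/n\le\zeta^2/8$, and Lemma 1 gives $\Pr(|\xi|>\zeta)\le2e^{-4\iota}$. By Cauchy–Schwarz,
$$\mathbb E\big[|\xi|\mathbf 1\{|\xi|>\zeta\}\mid\mathcal A\big]\le e^{\iota}\sqrt{\tfrac{\zeta^2}{8}\cdot2e^{-4\iota}}=\frac{\zeta e^{-\iota}}2\le\frac{\zeta^2}2 .$$
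Adding the two bounds proves the lemma. ∎

### B.3 Proof of Lemma 3

For a prefix of the data, define the vectors $x(f)=\big((f(s_i)-V(s_i))/\sigma_i\big)_i$ and $e=(\xi_iV(s_i)/\sigma_i)_i$. Write $x=x(\hat f)$. Optimality of $\hat f$ gives $\|x\|^2\le2\langle x,e\rangle$. Since $|e_i|\le4\zeta$, we get $\|x\|\le8\zeta\sqrt d$, which is the first bound.

For the second, assume that $\mathcal N=\mathcal N_{\mathcal F}(\eta)$ is finite. Split $e=\bar e+\tilde e$, where $\bar e_i=\mathbb E[e_i\mid\mathcal G_{i-1}]$, so that $|\bar e_i|\le4b$. For fixed $f'$, Hoeffding's lemma shows that
$$\exp\big(\lambda\langle x(f'),\tilde e\rangle-8\lambda^2\zeta^2\|x(f')\|^2\big)$$
is a supermartingale in the length of the prefix. Take $\lambda=1/(128\zeta^2)$, apply Ville's inequality, and take a union bound over the cover. With probability at least $1-e^{-\iota}$, every prefix and every $f'$ in the cover satisfy
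$$\langle x(f'),\tilde e\rangle\le\tfrac1{16}\|x(f')\|^2+128\zeta^2(\log\mathcal N+\iota).$$

Choose $f'$ with $|f'-\hat f|\le\eta\hat f$, and write $x'=x(f')$. Since $\hat f(s_i)/\sigma_i\le|x_i|+4$, we have $\|x-x'\|\le12\eta\sqrt d$. Also $\|\tilde e\|\le8\sqrt d$. Therefore
$$\begin{aligned}\|x\|^2&\le2\langle x,\bar e\rangle+2\langle x',\tilde e\rangle+2\langle x-x',\tilde e\rangle\\&\le\Big(\tfrac14\|x\|^2+64db^2\Big)+\Big(\tfrac14\|x\|^2+36d\eta^2+256\zeta^2(\log\mathcal N+\iota)\Big)+192d\eta .\end{aligned}$$
Rearranging completes the proof. ∎

## C Proof of Theorem 1

Put $\zeta^2=64R\iota/n$. If $C_0$ is large enough, then
$$\iota\ge\max\{1,\log n\},\qquad n\ge8\kappa\iota,\qquad\zeta^2\le\frac{C}{C_0\Gamma\iota}\le1,\qquad6dHe^{-\iota}\le\frac\delta2.\tag{4}$$

### C.1 High Probability Events

Call a data set *sound* if $\sigma_i/V(s_i)\in[1/4,4]$ for all $i$ and $\|\hat f-V\|_D\le1/24$. The empty set is sound. For a sound set we have $V\in\mathcal C$, so $\hat f$ is an admissible guess at every certified non-terminal state.

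**Number of Refinements.** For a sound data set, every $f\in\mathcal C$ has $\|f-V\|_D\le1/12$, and hence
$$\sum_i\Big(\frac{f(s_i)}{V(s_i)}-1\Big)^2\le\frac{16}{144}=\frac19 .$$
If $s$ is uncertified, some $f\in\mathcal C$ has $|f(s)/V(s)-1|>1/3$. Otherwise all these ratios would lie in $[2/3,4/3]$, and $s$ would be certified.

Every stored state was uncertified when it was added. As long as all data sets have been sound, the stored states, followed by any currently uncertified state, thus form a sequence as in Definition 1 with $f_0=V$. During this period REFINE is called at most $d$ times.

An *attempt* is one execution of Step 1 of REFINE, together with Steps 2 and 3 if they are reached. An unsuccessful attempt increases the depth, and an attempt at depth $H-1$ succeeds. Each call therefore makes at most $H$ attempts.

**Faulty Attempts.** An attempt at $s$ that starts with sound data is *faulty* if one of the following occurs.

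- **(F1)** The average of $V$ over the successors drawn in Step 1 is outside $[V(s)/2,2V(s)]$.
- **(F2)** Step 3 is reached without (F1), and the completed run has $\sup_t|M_t/M_0-1|>\zeta$.
- **(F3)** Step 3 is reached without (F1), and the run is accepted although its conditional acceptance probability was below $e^{-\iota}$.

By the Chernoff bound, (F1) has conditional probability at most $2e^{-n/(8\kappa)}$. Without (F1), Step 2 gives $\sigma/V(s)\in[1/4,4]$, so Lemma 1 bounds the probability of (F2) by $2e^{-4\iota}$. The probability of (F3) is at most $e^{-\iota}$.

Follow the execution until the end of the first faulty attempt or the first unsound data set. This period contains at most $dH$ attempts, so it contains a faulty one with probability at most $5dHe^{-\iota}$.

**Soundness Persists.** Enumerate the attempts in this period that are accepted and avoid (F1) and (F3). There are at most $d$ of them. Let $\mathcal G_{i-1}$ record everything before Step 3 of the $i$-th such attempt, together with the fact that it is accepted. Given $\mathcal G_{i-1}$, its run has the conditional law considered in Lemma 2.

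Let $\xi_i$ be the truncated error $\xi\mathbf 1\{|\xi|\le\zeta\}$ of this run. Pad the sequence to length $d$ with noiseless points $(s_0,p,p)$. Lemma 3 applies with $b=\iota\zeta^2$ and $\eta=1/(C_0d)$. If $\Gamma=d$, then (4) gives $d\zeta^2\le C/C_0$. Otherwise it gives
$$\zeta^2(\log\mathcal N_{\mathcal F}(\eta)+\iota)+d\iota^2\zeta^4+d\eta\le C/C_0 .$$
In both cases the bound of Lemma 3 is at most $1/24^2$ for large $C_0$.

If no attempt is faulty, these truncated data coincide with the actual data, so an unsound data set never arises. We conclude that there is an event $\mathcal E$, of probability at least $1-\delta/2$, on which every data set is sound, no attempt is faulty, and REFINE is called at most $d$ times.

### C.2 Accuracy and Cost

Couple the main run of Algorithm 1 with a surrogate that copies it until the first faulty attempt or unsound data set. From then on, the surrogate uses $V$ in place of GUESS. All its guesses are admissible, and it equals the main run on $\mathcal E$. Calls to REFINE use fresh samples, so they supply only outside randomness in the sense of Lemma 1.

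By that lemma, the surrogate satisfies $\sup_t|M_t/M_0-1|\le\epsilon$ with probability at least $1-\delta/2$. Work on the intersection of this event with $\mathcal E$. There, $\hat p=pM_\infty/M_0$ has relative error at most $\epsilon$.

On the same event, every run that starts with $n'$ particles has total mass at most $2M_0\le8n'$ at all times. Each moved particle has mass at least $1/16$, so at most $128n'$ particles are moved per depth. The main run thus costs at most $128Hn_\epsilon$ calls.

Consider an attempt that starts at depth $h$ and hands over to depth $h'>h$, where $h'=H$ if it is accepted. It costs at most $n+128n(h'-h)\le129n(h'-h)$ calls. These depth differences telescope within a call to REFINE, which therefore costs at most $129nH$. Summing over at most $d$ calls proves (2). ∎

### C.3 Proof of Corollary 2

Consider the surrogate, and let $E$ be a set of outputs. Assign to each particle the mass
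$$w\cdot\mathbb E\big[g\,\mathbf 1\{\text{path}\in E\}\mid\text{its path so far}\big].$$
Moves and resamplings preserve the expected total $M^E$ of these masses, so $\mathbb E[M^E_\infty/M_0]=P^g(E)$.

Let $\rho\in[0,1]$ be the probability that the output lies in $E$, given the run. Then $M^E_\infty=\rho M_\infty$, including when $M_\infty=0$. Hence
$$\Pr(\text{output}\in E)-P^g(E)=\mathbb E\Big[\rho\Big(1-\frac{M_\infty}{M_0}\Big)\Big]\le\epsilon+\frac\delta2 .$$
The budgeted algorithm differs from the surrogate with probability at most $\delta$. ∎

## D Proof of Theorem 2

**Construction.** Take $(N,\Delta)=(1,3\epsilon)$ for part 1 and $(N,\Delta)=(d,\log(4d))$ for part 2. In both cases $32\Delta\le J$.

The chain first makes $\log_2N$ fair binary moves, which select one of $N$ counters. The selected counter starts at zero and runs for $H'=H-\log_2N\ge H/2$ steps, increasing by one with probability $q$ at each step. A final count $j$ pays $g(j)=\kappa^{\min\{j,J\}-J}$. Put
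$$q_0=\frac{J}{8\kappa H'},\qquad q_1=q_0+\frac{4\Delta}{\kappa H'}\le2q_0\le\frac1{4\kappa}.$$
In instance $0$, all counters use $q_0$. In instance $a\in\{1,\dots,N\}$, counter $a$ uses $q_1$ and the others use $q_0$.

We have $g\ge e^{-L}$ and $g(j)\le g(j+1)\le\kappa g(j)$, and a fair binary move at most doubles the value. Hence Assumption 1 holds. Let $\mathcal F$ consist of the $N+1$ value functions. By Proposition 1, $\dim(\mathcal F)\le N$.

**Separation.** Let $G(q)$ be the value of a fresh counter. Fix $q\in[q_0,q_1]$, and let $Y\sim\mathrm{Bin}(H'-1,q)$ and $c=1+q(\kappa-1)\le5/4$. Then
$$G'(q)=H'(\kappa-1)\kappa^{-J}\,\mathbb E[\kappa^Y\mathbf 1\{Y<J\}],\qquad G(q)\le\kappa^{-J}c^{H'}.$$
After tilting by $\kappa^Y$, the variable $Y$ is binomial with mean at most $H'\kappa q\le J/4$. Markov's inequality therefore gives $\mathbb E[\kappa^Y\mathbf 1\{Y<J\}]\ge\frac34c^{H'-1}$. It follows that $(\log G)'\ge0.3\kappa H'$, and so $G(q_1)\ge e^\Delta G(q_0)$.

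The answer in instance $a$ is thus at least $e^\Delta/N$ times the answer in instance $0$. This factor exceeds $(1+\epsilon)/(1-\epsilon)$ in both parts, so no output is correct for both instances.

For part 1, note also that $g(j+1)-g(j)\le\kappa g(j)$ bounds the logarithmic derivative in $q$ of the value of every state by $\kappa H'$. The two value functions therefore agree within a factor $e^{4\Delta}=e^{12\epsilon}$.

**Information.** Let $T_a$ count the calls made inside counter $a$. Only these calls distinguish instance $a$ from instance $0$. Since $\kappa J\ge\mathcal Q/2$, each contributes relative entropy at most
$$\frac{(q_1-q_0)^2}{q_1(1-q_1)}\le\frac{256\Delta^2}{\kappa H'J}\le\frac{1024\Delta^2}{H\mathcal Q}.$$
By the chain rule and the Bretagnolle–Huber inequality,
$$\mathbb E_0T_a\ge\frac{H\mathcal Q}{1024\Delta^2}\log\frac1{4\delta}.$$
Summing over $a$ and using $\sum_aT_a\le T$ proves both parts. ∎

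## E Auxiliary Lemmas

The proofs use the following standard facts.

- **Ville's inequality.** A non-negative supermartingale satisfies $\Pr(\sup_tS_t\ge c)\le\mathbb ES_0/c$ for every $c>0$.
- **Hoeffding's lemma.** If $X$ has mean zero and lies in an interval of length $l$, then $\mathbb Ee^{\lambda X}\le e^{\lambda^2l^2/8}$.
- **Chernoff bound.** The average of $n$ independent $[0,\kappa]$-valued variables of mean one lies in $[1/2,2]$ with probability at least $1-2e^{-n/(8\kappa)}$.
- **Bretagnolle–Huber inequality.** For probability measures $\mu,\mu'$ and any event $E$, $\mu(E)+\mu'(E^c)\ge\frac12e^{-\mathrm{KL}(\mu\|\mu')}$.
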